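\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof of the Low-Degree Threshold\\ for Detecting Dense Subhypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The planted dense subhypergraph problem asks whether a random $r$-uniform hypergraph with $n$ vertices and edge density $n^{-\beta}$ hides a set of about $n^\gamma$ vertices on which the density is $n^{-\alpha}$. Dhawan, Mao, and Wein proved that low-degree polynomial tests stop working at $\alpha=\beta\gamma$ when $\gamma<1/2$, and at $\alpha=\beta/2+r(\gamma-1/2)$ when $\gamma\ge 1/2$. We give a short, self-contained proof of their theorem.

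Our lower bound replaces their conditional likelihood calculation by a fractional moment. It takes two applications of H\"older's inequality and one geometric series, and it treats all $\gamma$ together. Our upper bound needs no existence theorem for balanced hypergraphs, and one estimate controls the variance of a subgraph count under both hypotheses.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A dense subgraph hidden in a random graph is a standard example of a signal that may be statistically visible and yet escape every known efficient algorithm. In the version for $r$-uniform hypergraphs, we are shown one hypergraph on $n$ vertices and must decide which of two laws produced it:
\begin{itemize}
\item under the \emph{null distribution}, each possible edge is present independently with probability $q$;
\item under the \emph{planted distribution}, this probability is raised to $p$ inside a random set of about $\rho n$ vertices.
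\end{itemize}
We work in the \emph{log-density regime} of \cite{BCCFV}, in which $p=n^{-\alpha}$, $q=n^{-\beta}$, and $\rho=n^{\gamma-1}$. The tests are low-degree polynomials in the edge indicators, a common model of efficient computation for such problems \cite{Hopkins,KWB,Wein}.

Dhawan, Mao, and Wein \cite{DMW} found the threshold for these tests. Their two formulas can be written as one:
\begin{equation}\label{eq:threshold}
\alpha_*\defeq\beta t+r(\gamma-t),\qquad\text{where } t\defeq\min\{\gamma,1/2\}.
\end{equation}
A polynomial of constant degree succeeds if $\alpha<\alpha_*$, and all polynomials of degree $n^{o(1)}$ fail if $\alpha>\alpha_*$. The purpose of this paper is to prove both statements by a much shorter route.

The main new step gives a meaning to the parameter $t$. We average the test over the background edges, keeping the planted edges fixed, and bound the moment of order $2t$ of the result. Since $2t\le 1$, this moment can be estimated one monomial at a time. The threshold \eqref{eq:threshold} then appears as the condition for a geometric series to be small.

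\subsection{Relation to prior work}

\paragraph{Low-degree testing.}
The usual way to rule out low-degree tests is to bound the norm of the low-degree likelihood ratio \cite{Hopkins,KWB}. For $\gamma<1/2$, this norm can diverge inside the hard regime, because the planted part occasionally contains a small, very dense subgraph. Building on \cite{FP,CGHWZ}, the proof in \cite{DMW} conditions on the absence of such subgraphs. It shows that this event is likely, divides the basis polynomials into sparse and dense ones, estimates and sums the conditional coefficients of each kind, and returns to the original distribution through \cite[Proposition~6.2]{FP}. A separate calculation covers $\gamma\ge1/2$.

Proposition~\ref{prop:criterion} below applies directly to the original distribution, so there is no event to choose and no division into cases. Its ingredients are familiar. Writing the planted graph as a union of signal and noise, which turns Fourier coefficients into containment probabilities, is standard in work on general planted subgraphs \cite{YZZ,EH}. Fractional moments have long been used to suppress rare large contributions in disordered systems; see, e.g., \cite{AM}. We have not seen the two combined to rule out low-degree tests.

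\paragraph{Subgraph counts.}
Our tests are of the same kind as those of \cite{DMW}. For $\gamma\ge1/2$ we count edges, as was done earlier for graphs in \cite{AV}. For $\gamma<1/2$ we count copies of a fixed hypergraph. In \cite{DMW} this is a balanced hypergraph of prescribed density, supplied by the existence theorems of \cite{RV,MP}. The analysis there consists of two variance calculations and an optimization over the subgraphs of a union of two copies.

We need only two inequalities from the hypergraph, and Lemma~\ref{lem:pattern} obtains them directly. Its rounding rule is adapted from the caterpillars of Bhaskara, Charikar, Chlamt\'a\v{c}, Feige, and Vijayaraghavan \cite{BCCFV}. For $r=2$, we start from what is essentially one of their caterpillars, with its leaves merged into a bounded set. We then use the textbook form of the second moment method \cite[Chapter~4]{AS}, in which one copy is fixed before the second is counted. This avoids the optimization over unions, and monotonicity takes care of the null variance.

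\paragraph{Other results in the log-density regime.}
For graphs, Jones, Potechin, Rajendran, and Xu \cite{JPRX} proved sum-of-squares lower bounds for refutation at the threshold $\alpha=\beta\gamma$. Fu and Sohn \cite{FS} recently showed that the same threshold governs low-degree \emph{estimation} of the planted set in hypergraphs when $\gamma\le1/2$. Their lower bound reaches degree $n^{\Omega(1)}$ and also relies on conditioning. They relate the threshold to the modified Kesten--Stigum bound of \cite{CMSW}, in which the usual exponent $2$ becomes $1/(1-\gamma)$. In our proof, this exponent is the H\"older conjugate of $1/\gamma$. Hair and Sahai \cite{HS} adapt the calculation of \cite{DMW} to a fixed expanding planted hypergraph. None of the results cited in this section is used in our proofs.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$. Asymptotic notation refers to $n\to\infty$, and implied constants may depend on $r,\alpha,\beta,\gamma$. An \emph{edge} is a set of $r$ vertices. We identify a hypergraph on $[n]$ with its set of edges. For a set $S$ of edges, $|S|$ is the number of edges and $v(S)$ is the number of vertices that they cover, so $v(S)\le r|S|$.

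\section{Main results}\label{sec:main}

Fix an integer $r\ge2$ and real numbers $0<\alpha<\beta<r-1$ and $0<\gamma<1$. Put
\[
p\defeq n^{-\alpha},\qquad q\defeq n^{-\beta},\qquad \rho\defeq n^{\gamma-1},\qquad M\defeq\binom nr .
\]
The observation $Y\in\{0,1\}^M$ has one entry $Y_e$ for each edge $e\subseteq[n]$.
\begin{itemize}
\item Under $\calQ$, the entries are independent and equal $1$ with probability $q$.
\item Under $\calP$, each vertex joins a hidden set $Z$ independently with probability $\rho$. Given $Z$, the entries are independent, and $Y_e=1$ with probability $p$ if $e\subseteq Z$ and with probability $q$ otherwise.
\end{itemize}
We write $\R[Y]_{\le D}$ for the real polynomials in $Y$ of degree at most $D$. Both the polynomial and its degree may depend on $n$. Success is measured as follows.

\begin{definition}[\cite{FP}]\label{def:sep}
Let $f$ be a polynomial with $\E_\calP f\ne\E_\calQ f$ for all large $n$, and consider the ratio
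\[
\frac{\Var_\calP(f)\vee\Var_\calQ(f)}{(\E_\calP f-\E_\calQ f)^2}.
\]
We say that $f$ \emph{strongly separates} $\calP$ and $\calQ$ if the ratio is $o(1)$, and \emph{weakly separates} them if it is $O(1)$.
\end{definition}

\begin{theorem}[{\cite[Theorem~2.2]{DMW}}]\label{thm:main}
For each fixed $r\ge 2$, the following hold in the model above.
\begin{itemize}
\item (Lower bound) Assume that $\gamma\ge1/2$ and $\alpha>\beta/2+r(\gamma-1/2)$, or that $\gamma<1/2$ and $\alpha>\beta\gamma$. Then $\calP$ and $\calQ$ are not weakly separated by any polynomial of degree $D=n^{o(1)}$.
\item (Upper bound) Assume that $\gamma\ge1/2$ and $\alpha<\beta/2+r(\gamma-1/2)$, or that $\gamma<1/2$ and $\alpha<\beta\gamma$. Then $\calP$ and $\calQ$ are strongly separated by a polynomial whose degree $D$ is a constant determined by $(\alpha,\beta,\gamma)$.
\end{itemize}
\end{theorem}

The two hypotheses say exactly that $\alpha>\alpha_*$ and $\alpha<\alpha_*$, respectively. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two halves, with explicit degrees. The lower bound holds for all $D=o(n^{(\alpha-\alpha_*)/r})$. The upper bound holds with $D=1$ if $\gamma\ge1/2$, and otherwise with degree at most
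\begin{equation}\label{eq:degree}
D_0\defeq\left\lceil\frac{r+\lceil1/\beta\rceil+1}{\beta\gamma-\alpha}\right\rceil .
\end{equation}
Some dependence on the fixed uniformity $r$ is unavoidable here; see Remark~\ref{rem:r}.

\section{Detection lower bound}\label{sec:lower}

We realize the two distributions on one probability space. Given $Z$, let $C$ contain each edge inside $Z$ independently with probability $(p-q)/(1-q)\le p$. Let $G\sim\calQ$ be independent of $(Z,C)$. An edge inside $Z$ then lies in $G\cup C$ with probability $q+(p-q)=p$. Hence
\begin{equation}\label{eq:union}
G\cup C\sim\calP,\qquad\text{and}\qquad \calP(S\subseteq C)\le\rho^{v(S)}p^{|S|}\quad\text{for every set $S$ of edges.}
\end{equation}
For $0<t\le1/2$, define
\begin{equation}\label{eq:eta}
\eta_t\defeq\sum_{1\le|S|\le D}\Bigl(q^{-t|S|}\,\calP(S\subseteq C)\Bigr)^{1/(1-t)},
\end{equation}
where $S$ ranges over sets of edges in $[n]$. Apart from factors $(1-q)^{|S|}$, the terms of $\eta_{1/2}$ are those of the usual squared norm of the low-degree likelihood ratio. Taking $t$ smaller discounts the sets $S$ that are unlikely to be planted.

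\begin{proof}[Proof of Theorem~\ref{thm:main} (lower bound)]
Let $t=\min\{\gamma,1/2\}$. Proposition~\ref{prop:sum} gives $\eta_t=o(1)$. By Proposition~\ref{prop:criterion}, the ratio in Definition~\ref{def:sep} is then at least $(1-\eta_t)/\eta_t\to\infty$ for every $f\in\R[Y]_{\le D}$ whose two means differ.
\end{proof}

\subsection{A fractional moment inequality}

The next statement uses nothing about $C$ except its independence from $G$.

\begin{proposition}\label{prop:criterion}
Let $0<t\le1/2$ and suppose that $\eta_t<1$. Then every $f\in\R[Y]_{\le D}$ satisfies
\[
(\E_\calP f-\E_\calQ f)^2\le\frac{\eta_t}{1-\eta_t}\,\bigl(\Var_\calP(f)\vee\Var_\calQ(f)\bigr).
\]
\end{proposition}

\begin{proof}
We may assume that $f$ is not constant on $\{0,1\}^M$. Shift and scale it so that $\E_\calQ f=0$ and $\E_\calP f^2\vee\E_\calQ f^2=1$. The functions
\[
\phi_S(Y)\defeq\prod_{e\in S}\frac{Y_e-q}{\sqrt{q(1-q)}}
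\]
are orthonormal under $\calQ$, and those with $|S|\le D$ span the polynomials of degree at most $D$ on $\{0,1\}^M$. Thus $f=\sum_{1\le|S|\le D}c_S\phi_S$ with $\sum_S c_S^2\le1$.

Given $C$, the factors of $\phi_S(G\cup C)$ are independent. The factor indexed by $e$ equals $\sqrt{(1-q)/q}$ if $e\in C$ and has mean zero otherwise. Therefore $g\defeq\E[f(G\cup C)\mid C]$ satisfies
\[
|g|\le\sum_S|c_S|\,q^{-|S|/2}\,\one{S\subseteq C}.
\]
Since $2t\le1$, the function $x\mapsto x^{2t}$ is subadditive on $[0,\infty)$. Using this, and then H\"older's inequality with exponents $1/t$ and $1/(1-t)$, we get
\[
\E|g|^{2t}\le\sum_S|c_S|^{2t}\,q^{-t|S|}\,\calP(S\subseteq C)
\le\Bigl(\sum_Sc_S^2\Bigr)^{t}\eta_t^{1-t}\le\eta_t^{1-t}.
\]
Also $\E g^2\le\E_\calP f^2\le1$ by Jensen's inequality. We interpolate between these two moments. The number $\theta\defeq1/(2-2t)\in(0,1]$ satisfies $1=2t\theta+2(1-\theta)$, so H\"older's inequality gives
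\[
|\E_\calP f|\le\E|g|\le\bigl(\E|g|^{2t}\bigr)^{\theta}\bigl(\E g^2\bigr)^{1-\theta}\le\sqrt{\eta_t}.
\]
The squared difference of the means is thus at most $\eta_t$. By our normalization, the larger of the two variances is at least $1-(\E_\calP f)^2\ge1-\eta_t$.
\end{proof}

\subsection{Lower bound for all \texorpdfstring{$\gamma$}{gamma}}

\begin{proposition}\label{prop:sum}
Let $t=\min\{\gamma,1/2\}$ and suppose that $\delta\defeq\alpha-\alpha_*>0$. If $D=o(n^{\delta/r})$, then $\eta_t=o(1)$.
\end{proposition}

\begin{proof}
Let $S$ have $k$ edges. By \eqref{eq:union}, together with $\gamma\ge t$, $v(S)\le rk$, and \eqref{eq:threshold},
\[
q^{-tk}\,\calP(S\subseteq C)\le n^{-(1-t)v(S)+(\gamma-t)v(S)+(\beta t-\alpha)k}\le n^{-(1-t)v(S)-\delta k}.
\]
So $S$ contributes at most $n^{-v(S)-\delta k}$ to \eqref{eq:eta}. At most $n^{v(S)}$ edge sets are isomorphic to $S$, so its whole isomorphism class contributes at most $n^{-\delta k}$. Every class with $k$ edges has a representative on the vertex set $[rk]$, which can be described by listing the $r$ vertices of each edge. There are therefore at most $(rk)^{rk}$ such classes, and
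\[
\eta_t\le\sum_{k=1}^D\bigl((rD)^r\,n^{-\delta}\bigr)^k=o(1).\qedhere
\]
\end{proof}

\section{Detection upper bound}\label{sec:upper}

The test counts edges when $\gamma\ge1/2$, and copies of a fixed hypergraph when $\gamma<1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:main} (upper bound)]
Apply Proposition~\ref{prop:large} if $\gamma\ge1/2$ and Proposition~\ref{prop:small} if $\gamma<1/2$.
\end{proof}

\subsection{Upper bound for large \texorpdfstring{$\gamma$}{gamma}}

\begin{proposition}\label{prop:large}
If $\alpha<\beta/2+r(\gamma-1/2)$, then $T\defeq\sum_eY_e$ strongly separates $\calP$ and $\calQ$.
\end{proposition}

\begin{proof}
Put $\mu\defeq n^{r\gamma-\alpha}$. The hypothesis says that $n^{r-\beta}=o(\mu^2)$. In particular $\mu\to\infty$, and $\Var_\calQ(T)\le Mq=o(\mu^2)$.

Let $N\defeq\sum_e\one{e\subseteq Z}$, so that $\E N=M\rho^r$. Disjoint edges give independent terms. For each $j\le 2r-1$, there are $O(n^j)$ pairs of edges whose union has $j$ vertices, and such a union lies in $Z$ with probability $\rho^j$. Hence $\Var(N)=O(n^{(2r-1)\gamma})$. Given $Z$, the statistic $T$ is a sum of independent indicators, so
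\[
\Var_\calP(T\mid Z)\le\E_\calP[T\mid Z]=Mq+(p-q)N .
\]
Thus $\E_\calP T-\E_\calQ T=(p-q)M\rho^r=\Theta(\mu)$, while the law of total variance gives
\[
\Var_\calP(T)\le Mq+p\,\E N+p^2\Var(N)=O\bigl(n^{r-\beta}+\mu+\mu^2n^{-\gamma}\bigr)=o(\mu^2).\qedhere
\]
\end{proof}

\subsection{Upper bound for small \texorpdfstring{$\gamma$}{gamma}}

\begin{proposition}\label{prop:small}
If $\alpha<\beta\gamma$, then $\calP$ and $\calQ$ are strongly separated by a polynomial of degree at most $D_0$, where $D_0$ is given by \eqref{eq:degree}.
\end{proposition}

\subsubsection{The hypergraph to be counted}

For a set $W$ of vertices of a hypergraph, let $m(W)$ be the number of edges inside $W$, and put
\[
h(W)\defeq(\beta-\alpha)\,m(W)-(1-\gamma)|W|,\qquad\text{so that}\qquad n^{h(W)}=\rho^{|W|}(p/q)^{m(W)}.
\]
This weighs the cost of placing $W$ in the planted set against the resulting gain on its edges.

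\begin{lemma}\label{lem:pattern}
If $\alpha<\beta\gamma$, there is an $r$-uniform hypergraph $F=(V,E)$ with at most $D_0$ edges such that
\begin{enumerate}
\item[(i)] $\beta\,m(W)\le|W|$ for all $W\subseteq V$;
\item[(ii)] $h(V)>0$, and $h(W)\le h(V)$ for all $W\subseteq V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_0$ consist of the integers $0,1,\dots,\lfloor\beta D_0\rfloor$ and a set $B$ of $r+\lceil1/\beta\rceil$ further vertices. For $j\in[D_0]$, define a real interval and a set of consecutive integers by
\[
J_j\defeq[\beta(j-1),\beta j),\qquad A_j\defeq\bigl\{\lfloor\beta(j-1)\rfloor,\dots,\lfloor\beta j\rfloor\bigr\}.
\]
Since $\beta<r-1$, we have $|A_j|\le r$. Complete each $A_j$ to an edge $e_j$ by adding vertices of $B$. The edges can be made distinct. Indeed, two sets $A_j$ with different indices share at most one element, so only singletons can repeat. If $A_j=\{i\}$ then $J_j\subseteq[i,i+1)$, so each singleton occurs at most $1/\beta$ times, and it has $\binom{|B|}{r-1}\ge|B|\ge1/\beta$ possible completions.

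If $e_j\subseteq W$, then $J_j$ is covered by the unit intervals $[i,i+1)$ with $i\in W\setminus B$. The intervals $J_j$ are disjoint and have length $\beta$, so comparing lengths gives $\beta\,m(W)\le|W|$ for all $W\subseteq V_0$. Moreover, by \eqref{eq:degree},
\[
h(V_0)\ge(\beta-\alpha)D_0-(1-\gamma)(\beta D_0+1+|B|)>(\beta\gamma-\alpha)D_0-(1+|B|)\ge0 .
\]
Choose $V\subseteq V_0$ to maximize $h$, and let $F$ be the hypergraph induced on $V$.
\end{proof}

\subsubsection{Strong separation}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Take $F=(V,E)$ from Lemma~\ref{lem:pattern}, and write $\ell=|V|$ and $m=|E|$. With $x$ ranging over the injections $V\to[n]$, define
\[
I_x\defeq\prod_{e\in E}Y_{x(e)},\qquad T\defeq\sum_xI_x,\qquad \mu\defeq(n\rho)^\ell p^m .
\]
The polynomial $T$ has degree $m\le D_0$. Counting only the copies inside $Z$ gives $\E_\calP T\ge(1-o(1))\mu$. On the other hand, $\E_\calQ T\le n^\ell q^m=\mu\,n^{-h(V)}=o(\mu)$ by (ii). It therefore suffices to show that both variances are $o\bigl((\E_\calP T)^2\bigr)$.

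Write $x\sim y$ if the images of $x$ and $y$ intersect, and let $\Delta\defeq\sum_{x\sim y}I_xI_y$, summed over ordered pairs. Under either law, $I_x$ and $I_y$ are independent unless $x\sim y$, so the variance of $T$ is at most the mean of $\Delta$. Adding edges cannot decrease $\Delta$, so \eqref{eq:union} gives $\E_\calQ\Delta\le\E_\calP\Delta$. Thus
\begin{equation}\label{eq:overlap}
\Var_\calP(T)\vee\Var_\calQ(T)\le\E_\calP\Delta=\sum_x\calP(I_x=1)\sum_{y\sim x}\calP(I_y=1\mid I_x=1).
\end{equation}

Fix $x\sim y$ and let $W\defeq y^{-1}(x(V))\ne\varnothing$. Reveal $Z\cap x(V)$ and all entries $Y_e$ with $e\subseteq x(V)$. This determines $I_x$. The vertices outside $x(V)$ still join $Z$ independently with probability $\rho$, so the random set $U\defeq W\cup y^{-1}(Z)$ takes any given value with probability at most $\rho^{|U|-|W|}$. Once $Z$ is also revealed, the entries $Y_{y(e)}$ with $e\in E$ and $e\not\subseteq W$ are independent. Each equals $1$ with probability at most $p$ if $e\subseteq U$, and with probability $q$ otherwise. Hence
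\begin{align*}
\calP(I_y=1\mid I_x=1)
&\le\sum_{U:\,W\subseteq U\subseteq V}\rho^{|U|-|W|}\,p^{m(U)-m(W)}\,q^{m-m(U)}\\
&=\rho^{\ell-|W|}p^{m-m(W)}\sum_{U:\,W\subseteq U\subseteq V}n^{h(U)-h(V)}
\;\le\;2^\ell\rho^{\ell-|W|}p^{m-m(W)},
\end{align*}
where the last step is (ii). Given $x$ and $W$, there are at most $\ell^\ell n^{\ell-|W|}$ choices of $y$. So the inner sum in \eqref{eq:overlap} is at most
\[
(2\ell)^\ell\,\mu\sum_{\varnothing\ne W\subseteq V}n^{\alpha m(W)-\gamma|W|}
\le(2\ell)^\ell\,\mu\sum_{\varnothing\ne W\subseteq V}n^{-(\gamma-\alpha/\beta)|W|}=o(\mu),
\]
by (i) and $\alpha<\beta\gamma$. This bound does not depend on $x$, so \eqref{eq:overlap} is $o(\mu)\,\E_\calP T=o\bigl((\E_\calP T)^2\bigr)$.
\end{proof}

\begin{remark}\label{rem:r}
For fixed $(\alpha,\beta,\gamma)$ with $\gamma<1/2$, the degree must grow linearly in $r$, as $D_0$ does. To see this, let $D$ be constant and take $t=1/2$ in \eqref{eq:eta}. There are boundedly many isomorphism classes, and the class of $S$ contributes at most $(n\rho^2)^{v(S)}q^{-D}\le n^{\beta D-(1-2\gamma)r}$. Proposition~\ref{prop:criterion} therefore rules out weak separation whenever $D<(1-2\gamma)r/\beta$.
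\end{remark}

\end{document}
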